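# Parking in a corner: limits of MPC without terminal conditions for dynamic non-holonomic robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) without terminal conditions for a differential-drive robot with bounded acceleration and turning rate, using the homogeneous stage cost of degree $d$. The known stability results for this scheme place the target in the interior of the state constraints. We determine what remains of them when the target is the tip of a corner that opens sideways to the parking direction and has width proportional to $y^\beta$, $\beta\ge1$, at lateral distance $y$. For $d<2$, the robot deadlocks arbitrarily close to the target for every horizon. For $d>2$ and every horizon $T$ of at least two time shifts, and for $d=2$ and long horizons, the target is asymptotically stable relative to the viability kernel. However, a nonzero lateral error near the target decays only algebraically, and we find its exact order in time and in $T$. For the standard quartic cost and two straight walls, this order is $T^{-1/2}t^{-3/2}$. In a parabolic cusp, the same controller incurs infinite cost for each of these horizons, although the optimal cost tends to zero at the target. For $d\ge1$, such corners are the only targets in a convex polygon at which long horizons fail to give exponential convergence and near-optimal cost.

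## 1. Introduction

A differential-drive robot cannot move sideways. It removes a lateral error by driving back and forth, which requires free space along the parking direction. Walls close to the target may therefore change the local stabilization problem.

Stability of MPC without terminal conditions is usually derived from *cost controllability*, which bounds the value functions by a multiple of the stage cost. This property also makes the closed loop nearly optimal for long horizons (Tuna et al., 2006; Grüne and Rantzer, 2008), and the analysis extends to state constraints (Boccia et al., 2014; Esterhuizen et al., 2021). For non-holonomic vehicles, quadratic costs fail (Müller and Worthmann, 2017; Rosenfelder et al., 2023), whereas costs adapted to the homogeneous approximation succeed (Worthmann et al., 2016; Coron et al., 2020). Krendelsberger et al. (2026) obtain local stability for a general class of vehicles with dynamic extension and for every degree of the cost, in the absence of state constraints. Lorenzen et al. (2025) treat obstacles by means of artificial references that keep clear of them.

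Our starting point is the paper by Rußwurm et al. (2021). For a robot with actuator dynamics and one wall at a positive distance from the target, they show that long horizons give asymptotic stability on compact, convex subsets of the viability kernel. They use the cost of degree $d=4$ and observe that any other degree, in particular $d=2$, may be used. They also propose to study several walls, and to impose the viability kernel as a constraint in the algorithm.

We determine how far their result extends when the walls reach the target. In a convex polygon and for $d\ge1$, it survives at every target except a vertex at which the parking axis meets the polygon in a single point. At such a vertex, and in cusps of the same orientation, three things change.

- A stabilizing horizon exists if and only if $d\ge2$.
- For $d\ge2$, convergence is algebraic however long the horizon is. We prove matching upper and lower bounds.
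- For $d=2$ in a wedge and for $d=4$ in a parabolic cusp, the closed-loop cost is infinite for all long horizons, even from states whose optimal cost is arbitrarily small.

Imposing the viability kernel changes none of this. Throughout, inputs are measurable and the optimal control problems are solved to global optimality.

The geometric obstruction has known relatives. The number of parking maneuvers grows as the clearance shrinks (Laumond et al., 1994), and boundary points of domains in the Heisenberg group may be inaccessible by horizontal curves of finite length (Balogh and Monti, 2004). Our contribution is the analysis of the MPC closed loop in the presence of such an obstruction. As cost controllability is unavailable, we work with a bound on the *mean* cost of predicted trajectories.

Section 2 fixes the setting, and Section 3 describes how the robot can move in a corner. Section 4 identifies the stabilizing degrees. Section 5 derives the convergence rate and the lower bounds on the cost. Section 6 treats all other targets in a convex polygon, and Section 7 concludes.

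## 2. Recap on MPC for the Dynamic Robot

The robot has the state $x=(\xi,y,\theta,v)\in\mathbb R^2\times\mathbb S^1\times\mathbb R$ and the dynamics
$$
\dot\xi=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=u_1,\qquad \dot v=u_2 . \tag{1}
$$
We represent $\theta$ in $(-\pi,\pi]$ and call $y$ the *height*. Inputs take values in a box $\mathbb U=[\underline u_1,\overline u_1]\times[\underline u_2,\overline u_2]$ with $0\in\operatorname{int}\mathbb U$. A trajectory is *admissible* if $(\xi,y)$ stays in a given closed workspace $W\subset\mathbb R^2$ containing $0$. The *viability kernel* $\mathcal A$ consists of the initial states of admissible trajectories on $[0,\infty)$.

For $d>0$, the stage cost is
$$
\ell(x,u)=|y|^{d/2}+e(x,u),\qquad e(x,u)=|\xi|^d+|\theta|^d+|v|^d+|u_1|^d+|u_2|^d .
$$
For $T\in(0,\infty]$, let $V_T(x)$ be the infimum of $\int_0^T\ell\,\mathrm dt$ over admissible trajectories starting at $x$. If $d\ge1$ and both $T$ and $V_T(x)$ are finite, the infimum is attained, since (1) is control-affine and $\ell$ is convex in $u$.

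**Algorithm (MPC).** Fix a time shift $\delta>0$ and a horizon $T=N\delta$, $N\in\mathbb N$. At each time $k\delta$, choose a minimizer for $V_T(x(k\delta))$ and apply it for $\delta$ time units.

Our statements hold for every choice of minimizers. We write $J_T^{\rm cl}$ for the integral of $\ell$ along a closed-loop solution. Stability of the origin is understood relative to $\mathcal A$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $W,\mathbb U,d,\delta$. Any further dependence, in particular on $T$, is indicated by a subscript.

**Lemma 1.**

(a) *Given $h,\rho>0$, every admissible trajectory of duration at least $h$ and sufficiently small cost satisfies $\|x(t)\|\le\rho$ throughout.*

(b) *From every $x\in\mathcal A$, the robot can be stopped admissibly within time $C|v|$. Consequently, for finite $T$, we have $V_T(x)\to0$ as $x\to0$ in $\mathcal A$. If $W$ is convex, then $V_\infty$ is bounded on compact subsets of $\mathcal A$.*

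*Proof.* (a) The functions $\theta$ and $v$ are uniformly Lipschitz, so small integrals of $|\theta|^d$ and $|v|^d$ force small suprema. Then $\xi$ and $y$ are uniformly Lipschitz too, and the same argument applies to them.

(b) Let $v(0)=v_0>0$, the other sign being analogous, and put $b=-\underline u_2$. Parametrize an admissible trajectory on $[0,\infty)$ by arc length $\sigma$ up to its first stop. It covers at least the length $v_0^2/(2b)$, and its speed there satisfies $v(\sigma)\ge\tilde v(\sigma):=(v_0^2-2b\sigma)^{1/2}$. Traversing the same path with speed $\tilde v$ requires the inputs $(u_1\tilde v/v,-b)\in\mathbb U$ and stops the robot at time $v_0/b$.

For the claim on $V_T$, remain at rest afterwards. For the claim on $V_\infty$, turn on the spot, drive straight to the origin and turn again. ∎

## 3. Motion in a Corner

**Definition 1.** The origin is a *transversal corner of order $\beta\ge1$* if $W$ coincides near $0$ with
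$$
\{(\xi,y)\mid y\ge0,\ \kappa_-y^\beta\le\xi\le\kappa_+y^\beta\}
$$
for some real numbers $\kappa_-<\kappa_+$.

The main examples are the wedge $|\xi|\le y$ and the parabolic cusp $y\ge0$, $-y^2\le\xi\le0$. In Sections 3–5, the origin is a transversal corner, and $\mathcal N$ is a fixed, sufficiently small neighborhood of the origin in the set of feasible states.

The function $z=y-\xi\tan\theta$ satisfies $\dot z=-\xi u_1/\cos^2\theta$, so it is constant during straight motion. Since $|\xi|\le Cy^\beta$, in $\mathcal N$ we have
$$
|z-y|\le C|\theta|y^\beta\le y/5,\qquad |\dot z|\le Cz^\beta|u_1| . \tag{2}
$$

**Lemma 2.** *Consider an admissible trajectory in $\mathcal N$ on $[0,\tau]$.*

(a) *We have $y(t)\le C\exp(C\tau)\,y(t')$ for all $t,t'\in[0,\tau]$. In particular, $y$ is either always positive or always zero.*

(b) *If $y(0)=Y>0$ and $y(\tau)\le Y/2$, then $\int_0^\tau|u_1|\,\mathrm dt\ge cY^{1-\beta}$. For $d\ge1$, it follows that*
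$$
\tau^{d-1}\int_0^\tau|u_1|^d\,\mathrm dt\ge cY^{d(1-\beta)} . \tag{3}
$$

*Proof.* By (2), $|\dot z|\le Cz$, which gives (a). In (b), $z$ crosses $[0.6Y,0.8Y]$, so $C\int_0^\tau|u_1|\,\mathrm dt\ge\int_{0.6Y}^{0.8Y}z^{-\beta}\,\mathrm dz$. Hölder's inequality yields (3). ∎

Thus, under any controller, approaching the origin from a positive height within $\mathcal N$ requires an infinite total steering angle.

We next describe a maneuver that makes progress. The gaps to the left and right walls are $G_-=\xi-\kappa_-y^\beta$ and $G_+=\kappa_+y^\beta-\xi$. Near the origin,
$$
\dot G_-\in v\cdot[\tfrac12,2],\qquad -\dot G_+\in v\cdot[\tfrac12,2]. \tag{4}
$$
Hence the axis of a robot at height $y$ contains a segment in $W$ that joins the two walls, which we call its *chord*. The length of the chord lies between $cy^\beta$ and $Cy^\beta$. Along it, the height differs from $y$ by at most $C|\theta|y^\beta\le y/10$.

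A *stroke* of amplitude $B>0$ starts and ends at rest. The robot either turns on the spot to $\theta=B$ and reverses to the left wall, or turns to $\theta=-B$ and drives forward to the right wall. Turning and driving each take time $\delta/16$. The *shuttle maneuver* alternates the two kinds of strokes.

Suppose that a stroke starts at height $y$ with $|\theta|\le2B$, and that $y$ and $B$ are small. Then it can be performed admissibly with
$$
e\le C(B^d+y^{\beta d}). \tag{5}
$$
The height does not increase and drops by at most $y/10$. Every stroke of the shuttle except the first traverses a whole chord, and so lowers the height by at least $cBy^\beta$.

## 4. MPC in a Corner: Deadlock and Stability

We first show that the degree of the cost can no longer be chosen freely.

**Theorem 1.** *Let the origin be a transversal corner. Suppose that $0<d<2$ and $T=N\delta$ is arbitrary, or that $d=2$ and $T<1$. Let $\kappa_0$ be the point of $[\kappa_-,\kappa_+]$ closest to zero. For all sufficiently small $y_0>0$, the input $u\equiv0$ is the unique minimizer at $(\kappa_0y_0^\beta,y_0,0,0)$. Hence the origin is not asymptotically stable for the MPC closed loop.*

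*Proof.* Put $Q(y)=y^{d/2}+|\kappa_0|^dy^{\beta d}$, so that resting costs $TQ(y_0)$. Consider an admissible trajectory of cost $J\le TQ(y_0)$. For small $y_0$, it stays in $\mathcal N$ by Lemma 1(a), and there $\ell\ge Q(y)+|v|^d+|u_1|^d$. By Lemma 2(a), its height stays within a factor $C_T$ of $y_0$.

Let $L=\int_0^T|v|\,\mathrm dt$ and $\Omega=\int_0^T|u_1|\,\mathrm dt$. Since $|\theta|\le\Omega$, the dynamics and (2) give
$$
|y-y_0|\le\Omega\min\{L,\ C_Ty_0^\beta\}. \tag{6}
$$

Let $d<2$ and put $D=\max\{d,1\}$. Hölder's inequality for $d\ge1$, and boundedness of $v$ and $u_1$ for $d<1$, show that
$$
\int_0^T(|v|^d+|u_1|^d)\,\mathrm dt\ge c_T(L^D+\Omega^D).
$$
The right side of (6) is at most $C_Ty_0^{\beta(2-D)}\Omega L^{D-1}\le C_Ty_0^{\beta(2-D)}(L^D+\Omega^D)$. Moreover, $Q'\le C_Ty_0^{d/2-1}$ on the relevant range. Therefore
$$
0\ge J-TQ(y_0)\ge\bigl(c_T-C_Ty_0^{\,d/2-1+\beta(2-D)}\bigr)(L^D+\Omega^D).
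$$
The exponent equals $(2-d)(\beta-\frac12)$ for $d\ge1$ and $d/2-1+\beta$ for $d<1$. It is positive in both cases, so $L=\Omega=0$ for small $y_0$.

For $d=2$ and small $y_0$, we have $Q'\le2$ and $L\Omega\le\frac T2\int_0^T(v^2+u_1^2)\,\mathrm dt$. Then (6) gives $0\ge(1-T^2)\int_0^T(v^2+u_1^2)\,\mathrm dt$, with the same conclusion. ∎

For the rest of this section and in Section 5, let $d\ge2$. Define
$$
r=1+\frac{2\beta-1}{d-1},\qquad \psi_\tau(a)=\min\{a,\ \tau^{d/(d-1)}a^r\}.
$$
The function $\psi$ is nondecreasing in $\tau$ and $a$, and halving either argument changes it by a bounded factor. Also, $\psi_\tau(a)\ge ca^r$ for $a\le1$ and $\tau\ge\delta/2$.

**Theorem 2.** *Let the origin be a transversal corner and $d\ge2$. There exist $\lambda>0$ and $N_0\ge2$, with $N_0=2$ if $d>2$, such that the following holds for all $N\ge N_0$. Every optimal trajectory starting in $\mathcal D_T=\{x\mid V_T(x)\le\lambda T\}$ satisfies*
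$$
V_T(x(\delta))\le V_T(x(0))-c\int_0^\delta e\,\mathrm dt-c\,\psi_T\bigl(V_T(x(0))/T\bigr). \tag{7}
$$
*MPC is recursively feasible on $\mathcal D_T$, and the origin is asymptotically stable with $\mathcal D_T$ in its domain of attraction.*

By Lemma 1(b), $\mathcal D_T$ is a neighborhood of the origin in $\mathcal A$. For large $T$, it contains any given set on which $V_\infty$ is bounded. For convex $W$, this includes any given compact subset of $\mathcal A$.

The proof requires two estimates. The first says how much a robot at rest can gain over staying there.

**Lemma 3.** *For all feasible $x=(\xi,y,\theta,0)$ in a fixed neighborhood of the origin and all $\tau\ge\delta/2$,*
$$
V_\tau(x)\le\tau\Bigl(y^{d/2}+(1-c)|\theta|^d-c\,\psi_\tau(y^{d/2})+Cy^{\beta d}\Bigr).
$$

*Proof.* Put $s=\psi_\tau(y^{d/2})^{1/d}$. Then $s^d\le y^{d/2}$ and $s^{d-1}\le\tau y^{d/2-1+\beta}$. Let $\varepsilon\in(0,1)$ be a constant fixed below.

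Suppose that $|\theta|<\varepsilon s$. Run the shuttle with $B=\varepsilon s$ until a stroke ends at height at most $y/2$, or until $\lfloor4\tau/\delta\rfloor\ge2$ strokes are completed. Then rest. On $[\tau/2,\tau]$, the height has dropped by at least $\min\{y/2,\,c\tau By^\beta\}$. Its power $d/2$ has therefore dropped by at least
$$
\min\{y^{d/2}/2,\ c\tau By^{d/2-1+\beta}\}\ge c\varepsilon s^d .
$$
By (5), the mean cost is at most $y^{d/2}-(c\varepsilon-C\varepsilon^d)s^d+Cy^{\beta d}$. Fix $\varepsilon$ so that $c\varepsilon-C\varepsilon^d>0$.

Now suppose that $|\theta|\ge\varepsilon s$. Turn at constant rate to $(1-\varepsilon')\theta$ during $[0,\delta/4]$ and then rest. The mean cost is at most
$$
y^{d/2}+\bigl(1-\varepsilon'/2+C(\varepsilon')^d\bigr)|\theta|^d+Cy^{\beta d}.
$$
For a small fixed $\varepsilon'$, this saves $c|\theta|^d$. Half of the saving is at least $cs^d$. ∎

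A moving robot close to a wall may have to brake hard. We therefore bound its value function by the cost of a short piece of trajectory, which accounts for that braking.

**Lemma 4.** *There exist $p\in\mathbb N$, $h=\delta/p$ and $\bar a\in(0,1]$ with the following property. Consider an admissible trajectory on $[0,h]$, and let $a$ and $E$ be the means of $\ell$ and $e$ along it. If $a\le\bar a$, then for all $\tau\ge\delta$,*
$$
V_\tau(x(0))\le\tau\bigl(a-cE-c\,\psi_\tau(a)+Ca^{2\beta}\bigr). \tag{8}
$$

*Proof.* Let $h\le\delta/6$ be chosen at the end. Until then, $c$ and $C$ do not depend on $h$. Take $\bar a$ so small, depending on $h$, that the trajectory lies in $\mathcal N$, Lemma 3 applies, and the inputs used below belong to $\mathbb U$.

Put $y_0=y(0)$ and $P=a-E$, the mean of $y^{d/2}$. By Lemma 2(a), all heights are comparable to $y_0$, so $P$ is comparable to $y_0^{d/2}$. Hölder's inequality gives
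$$
\Omega:=\int_0^h|u_1|\,\mathrm dt\le hE^{1/d},\qquad |\theta(t)|\le(1+h)E^{1/d}.
$$
Since $d/2-1+\beta=r(d-1)/2$, Young's inequality gives
$$
y_0^{d/2-1+\beta}E^{1/d}\le E+y_0^{rd/2}\le CS,\qquad S:=E+\psi_\tau(a). \tag{9}
$$

*Step 1: a cheap stop.* If $v$ has a zero, let $t_0$ be one. Otherwise suppose that $v>0$ and put $G=G_+$; for $v<0$, use $G_-$ instead. By (4), $G>0$ on $[0,h)$ and
$$
\sqrt{G(0)}\ge\int_0^h\frac{v}{4\sqrt G}\,\mathrm dt .
$$
Hence some $t_0<h$ satisfies $v(t_0)\le4\sqrt{G(0)G(t_0)}/h$. From $x(t_0)$, brake in a straight line with deceleration $16G(0)/h^2$. The robot stops within time $h/4$ and distance $G(t_0)/2$, which is admissible by (4).

In either case, follow the given trajectory up to $t_0$, stop, and drive along the chord to its lower endpoint, arriving at rest at time $t_0+2h$. After $t_0$, the heading is $\theta_1:=\theta(t_0)$, and $|\xi|,|v|,|u_2|\le C_hy_0^\beta$. Let $y_1$ be the final height. It is comparable to $y_0$.

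*Step 2: the final height is almost minimal.* By (2) and $|\theta(t)-\theta_1|\le\Omega$, the given trajectory satisfies
$$
y(t)-\xi(t)\tan\theta_1\ge z(t_0)-Cy_0^\beta\Omega,\qquad t\in[0,h].
$$
Put $F(y)=y-\kappa y^\beta\tan\theta_1$, where $\kappa=\kappa_-$ if $\theta_1\ge0$ and $\kappa=\kappa_+$ otherwise. The state constraint gives $F(y(t))\ge y(t)-\xi(t)\tan\theta_1$. Since $z$ is constant along the chord, $F(y_1)=z(t_0)$. As $F'\ge1/2$, we obtain $y_1\le y(t)+Cy_0^\beta\Omega$ for all $t\in[0,h]$. Raising this to the power $d/2$, averaging over $t$ and using (9) yields
$$
y_1^{d/2}\le P+ChS. \tag{10}
$$

*Step 3: the cost.* All heights on the given trajectory and on the chord differ from $z(t_0)$ by at most $Cy_0^\beta E^{1/d}$. By (9), they satisfy $y^{d/2}\le P+CS$. The maneuver of Step 1 therefore costs at most
$$
(t_0+2h)P+ChS+C_ha^{2\beta}.
$$
Apply Lemma 3 for the remaining time $\tau-t_0-2h\ge\tau/2$. Using (10) and $|\theta_1|^d\le(1+Ch)E$, we get
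$$
V_\tau(x(0))/\tau\le P+(1-c)E-c\,\psi_\tau(P)+ChS+C_ha^{2\beta}.
$$
One of $P$ and $E$ is at least $a/2$, so $E+\psi_\tau(P)\ge cS$. A sufficiently small $h$ now gives (8). ∎

*Proof of Theorem 2.* For $a>0$,
$$
\frac{a^{2\beta}}{\psi_\tau(a)}=\max\Bigl\{a^{2\beta-1},\ \tau^{-\frac d{d-1}}\,a^{\frac{(2\beta-1)(d-2)}{d-1}}\Bigr\}. \tag{11}
$$
After decreasing $\bar a$, we can thus absorb the last term of (8) whenever $\tau\ge\tau_1$. Here $\tau_1=\delta$ if $d>2$, and $\tau_1$ is a large constant if $d=2$. Under the hypotheses of Lemma 4, we obtain
$$
V_\tau(x(0))\le\tau\bigl(a-cE-c\,\psi_\tau(a)\bigr)\qquad(\tau\ge\tau_1), \tag{12}
$$
$$
V_\tau(x(0))\le\tau a+Ca^{2\beta}\qquad(\tau\ge\delta). \tag{13}
$$

Let $\lambda\le\bar a/2$ and $T\ge2\tau_1$, and consider an optimal trajectory from $\mathcal D_T$. Put $n=T/h$. For $0\le i<n$, let $a_i$ and $E_i$ be the means of $\ell$ and $e$ on $[ih,(i+1)h]$, and let $m_i$ be the mean of $\ell$ on $[ih,T]$. By the principle of optimality,
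$$
(T-ih)\,m_i=V_{T-ih}(x(ih)).
$$
We claim that
$$
m_i\le a_i-cE_i-c\,\psi_T(m_i),\qquad m_{i+1}\le m_i\qquad(0\le i<p). \tag{14}
$$
By induction, we may assume $m_i\le m_0\le\lambda$. If $a_i\le\bar a$, the first inequality follows from (12) with $\tau=T-ih\ge T/2$. If $a_i>\bar a$, it follows from $m_i\le a_i/2$, $E_i\le a_i$ and $\psi_T(m_i)\le a_i$. The second inequality holds because $m_i$ is a proper convex combination of $a_i\ge m_i$ and $m_{i+1}$.

Choose $j\in\{p,\dots,n-1\}$ with minimal $m_j$. Then $a_j\le m_j$: either $j=n-1$ and equality holds, or $m_j$ is a proper convex combination of $a_j$ and $m_{j+1}\ge m_j$. In particular, $a_j\le m_p\le\lambda$.

From $x(\delta)$, follow the optimal trajectory up to time $jh$, and then use (13) with $\tau=T+\delta-jh$. This gives
$$
V_T(x(\delta))\le V_T(x(0))-\int_0^\delta\ell\,\mathrm dt+\delta m_j+Cm_0^{2\beta}.
$$
By (14),
$$
\delta m_j\le h\sum_{i<p}m_i\le\int_0^\delta(\ell-ce)\,\mathrm dt-ch\,\psi_T(m_0).
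$$
By (11), half of the last term absorbs $Cm_0^{2\beta}$ if $\lambda$ is small and, in the case $d=2$, $N_0$ is large. This proves (7).

It follows that $\mathcal D_T$ is invariant at the sampling instants and that $V_T(x(k\delta))$ decreases to zero. This value bounds the cost of the $k$-th sampling interval. Lemma 1 then yields convergence and Lyapunov stability. ∎

## 5. Convergence Rate and Closed-Loop Cost

Inequality (7) guarantees progress, but it also limits the steering effort of the closed loop. By Lemma 2, that limits the speed of convergence. The two resulting bounds match. Put
$$
\alpha=\frac{2(d-1)}{d(2\beta-1)}=\frac{2}{d(r-1)} .
$$

**Theorem 3.** *In the setting of Theorem 2, every closed-loop solution starting in $\mathcal D_T$ either has $y\equiv0$ from some time on, or satisfies*
$$
c\,\bigl(T^{1/(d-1)}t\bigr)^{-\alpha}\le y(t)\le C\,\bigl(T^{1/(d-1)}t\bigr)^{-\alpha} \tag{15}
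$$
*for all sufficiently large $t$. The constants do not depend on $T$ or on the solution. For each $N\ge N_0$, the second alternative holds for all initial states in $\mathcal A$ that have $y>0$ and are sufficiently close to the origin.*

*Proof.* The solution eventually stays in $\mathcal N$, and it does so from the start if the initial state is close to the origin. By Lemma 2(a), it remains to prove (15) when $y$ is eventually positive.

Write
$$
Y_k=y(k\delta),\qquad M_k=V_T(x(k\delta))/T,\qquad R_k=\int_{k\delta}^\infty e\,\mathrm dt .
$$
Summing (7) gives
$$
R_k\le CTM_k\to0 . \tag{16}
$$
By (2), $z/y\to1$ and $|\frac{\mathrm d}{\mathrm dt}\ln z|\le C|u_1|$. Hence
$$
y(t)/Y_k\to1\quad\text{uniformly for }t\in[k\delta,(k+1)\delta]. \tag{17}
$$

*Upper bound.* For large $k$, (7) implies $M_{k+1}\le M_k-cT^{1/(d-1)}M_k^r$. Convexity of $M\mapsto M^{1-r}$ gives
$$
M_{k+1}^{1-r}\ge M_k^{1-r}+cT^{1/(d-1)} .
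$$
Thus $M_k\le C(T^{1/(d-1)}k)^{-1/(r-1)}$ eventually.

For large $k$, the entire predicted trajectory lies in $\mathcal N$, and its integral of $|u_1|$ tends to zero. By Lemma 2(b), its height stays above $Y_k/2$. Hence $M_k\ge(Y_k/2)^{d/2}$. With (17), the upper bound follows.

*Lower bound.* The inequality $m_0\le a_0$ in (14) gives $M_k\le C(Y_k^{d/2}+R_k-R_{k+1})$. By (16), there is $\Lambda=CT>1$ with
$$
R_k\le\Lambda\bigl(Y_k^{d/2}+R_k-R_{k+1}\bigr),
$$
that is,
$$
R_{k+1}\le(1-1/\Lambda)R_k+Y_k^{d/2}.
$$
Since $Y_{k+1}/Y_k\to1$, this implies $\limsup R_k/Y_k^{d/2}\le\Lambda$. So $R_k\le CTY_k^{d/2}$ for large $k$. By (3), the time needed after $k\delta$ to halve the height is at least
$$
c\,T^{-1/(d-1)}\,Y_k^{-1/\alpha}. \tag{18}
$$

For large $t$, take the largest $k$ with $k\delta\le t$ and $Y_k\ge2y(t)$. This index tends to infinity with $t$, and maximality and (17) give $Y_k\le3y(t)$. Therefore $t\ge cT^{-1/(d-1)}y(t)^{-1/\alpha}$, which is the lower bound. ∎

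A longer horizon thus improves the prefactor and leaves the exponent unchanged. We now compare the closed loop with infinite-horizon optimal control.

**Theorem 4.** *In the setting of Theorem 2, suppose that $q:=(d+1)/2-\beta>0$. Consider feasible states $x^0=(\xi_0,y_0,0,0)$ with small $y_0>0$.*

(a) *We have*
$$
cy_0^q\le\sup_{\tau<\infty}V_\tau(x^0)\le V_\infty(x^0)\le Cy_0^q .
$$
*Since $\ell(x^0,0)\le Cy_0^{d/2}$ and $q<d/2$, cost controllability fails.*

(b) *For every $N\ge N_0$ and all $y_0$ below a threshold depending on $T$,*
$$
\frac{J_T^{\rm cl}}{V_\infty(x^0)}\ge c\,\bigl(T\,y_0^{\beta-1/2}\bigr)^{-1/(d-1)} .
$$
*In particular, this ratio is unbounded near the origin.*

(c) *If also $d\le2\beta$, then $J_T^{\rm cl}=\infty$ for every $N\ge N_0$ and every solution satisfying (15).*

*Proof.* (a) A trajectory of duration at least $\delta$ that leaves $\mathcal N$ costs at least $c$ by Lemma 1(a). One that never halves its height costs at least $(y_0/2)^{d/2}$ per unit time. One that stays in $\mathcal N$ and first halves its height at time $\tau$ costs, by (3), at least
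$$
\tau(y_0/2)^{d/2}+c\,\tau^{1-d}y_0^{d(1-\beta)}\ge cy_0^q .
$$
This proves the lower bound.

For the upper bound, run the shuttle forever. For the stroke that starts at height $y_i$, use the amplitude $B=y_i^{1/2}$. By (5), this stroke costs at most $Cy_i^{d/2}$. For $i\ge1$, we have $cy_i^{\beta+1/2}\le y_i-y_{i+1}\le y_i/10$, so its cost is at most $C\int_{y_{i+1}}^{y_i}s^{q-1}\,\mathrm ds$. Summation gives $V_\infty(x^0)\le Cy_0^{d/2}+Cy_0^q\le Cy_0^q$.

(b) For small $y_0$, the closed loop stays in $\mathcal N$. Comparison with resting and (16) give $R_0\le CTy_0^{d/2}$. So (18) holds for $k=0$, and
$$
J_T^{\rm cl}\ge cT^{-1/(d-1)}y_0^{d/2-1/\alpha}.
$$
Divide by $Cy_0^q$ and use $d/2-1/\alpha-q=-(\beta-\frac12)/(d-1)$.

(c) Here $\alpha d/2=(d-1)/(2\beta-1)\le1$. By (15), $y^{d/2}$ is not integrable. ∎

Table 1 specializes these results to the two stage costs named by Rußwurm et al. (2021).

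*Table 1. Behavior from $x^0=(0,y_0,0,0)$ for small $y_0>0$.*

| Cost | Corner | Horizons | Order of $y(t)$ | Order of $V_\infty(x^0)$ | $J_T^{\rm cl}$ |
|---|---|---|---|---|---|
| $d=4$ | wedge | $N\ge2$ | $T^{-1/2}t^{-3/2}$ | $y_0^{3/2}$ | $\ge cT^{-1/3}y_0^{4/3}$ |
| $d=4$ | parabolic cusp | $N\ge2$ | $T^{-1/6}t^{-1/2}$ | $y_0^{1/2}$ | $\infty$ |
| $d=2$ | wedge | $N\ge N_0$ | $(Tt)^{-1}$ | $y_0^{1/2}$ | $\infty$ |

**Remark 1.** Theorems 1–4 remain true if the predicted states are required to lie in the closed set $\mathcal A$. Every comparison trajectory in the proofs ends at rest or extends admissibly to $[0,\infty)$, and hence lies in $\mathcal A$. Knowledge of the viability kernel therefore removes neither the deadlock nor the slow convergence.

**Remark 2.** The obstruction also limits the guarantees for interior targets close to a corner. Let $W=\{|\xi|\le y+\varepsilon\}$ and $x^0=(0,3\varepsilon,0,0)$, with $\varepsilon$ small. Lemma 2 applies to the height $y+\varepsilon$, which is halved when $y$ reaches $\varepsilon$. As in Theorem 4(a), we obtain
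$$
V_\infty(x^0)\ge c\,\varepsilon^{(d-1)/2}\ge c\,\varepsilon^{-1/2}\ell(x^0,0),
$$
with $c$ independent of $\varepsilon$. On the other hand, $V_T(x^0)\le T\ell(x^0,0)$. The usual performance estimate $\nu J_T^{\rm cl}\le V_T(x^0)$, $\nu\in(0,1]$, therefore requires $T\ge c\nu\varepsilon^{-1/2}$.

## 6. The Remaining Targets in a Convex Polygon

Let $W\ni0$ be a convex polygon with nonempty interior, possibly unbounded. If $W$ meets the $\xi$-axis only at the origin, then it lies on one side of this axis. Up to the reflection $(y,\theta,u_1)\mapsto(-y,-\theta,-u_1)$, the origin is then a transversal corner of order one. The next theorem covers every other case, including targets on a wall and at the remaining vertices.

**Theorem 5.** *Let $d\ge1$, and let $W$ be closed and convex and contain the origin and a second point of the $\xi$-axis. Let $K\subset\mathcal A$ be compact and $\nu\in(0,1)$. For all sufficiently large $N$, the origin is asymptotically stable, MPC is recursively feasible from $K$, and every closed-loop solution from $x^0\in K$ converges exponentially with $\nu J_T^{\rm cl}\le V_\infty(x^0)$.*

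*Proof.* We first find $\gamma,\bar J>0$ such that every admissible trajectory on $[0,\delta]$ of cost $J\le\bar J$ satisfies
$$
V_\infty(x(0))\le\gamma J. \tag{19}
$$
Put $\varepsilon=J^{1/d}$. Bound each coordinate by its minimal modulus plus its total variation, in the order $\theta,v,\xi,y$. This gives
$$
|\xi|,|\theta|,|v|\le C_0\varepsilon,\qquad |y|\le C_0\varepsilon^2\qquad\text{on }[0,\delta]. \tag{20}
$$

We stop the robot along its own path. Let $b=\min\{-\underline u_2,\overline u_2\}$, and define a Lipschitz function $\mu(s)$ with $\mu(0)=1$ as follows. While $\mu>1/2$, put $\mu'=-4/\delta$ where $|u_2(s)|\le b/2$, and $\mu'=0$ elsewhere. Afterwards, put $\mu'=-4/\delta$ until $\mu=0$. The set $\{|u_2|>b/2\}$ has measure at most $CJ$, so $\mu$ vanishes before $s=\delta$ if $\bar J$ is small.

Traverse the path with the time change $\dot s=\sqrt{\mu(s)}$. The new speed is $\sqrt\mu\,v$, and the new inputs are
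$$
\tilde u_1=\sqrt\mu\,u_1,\qquad \tilde u_2=\mu u_2+\mu'v/2 .
$$
These lie in $\mathbb U$ for small $\bar J$. Indeed, $|\mu'v/2|\le b/2$, and $\mu'\neq0$ only where $|u_2|\le b/2$ or $\mu\le1/2$. The robot stops after time $\int\mu^{-1/2}\,\mathrm ds\le C$. By (20) and $d\ge1$, this costs at most $CJ$.

For small $\bar J$, one of the points $(\pm2C_0\varepsilon,0)$ belongs to $W$. The segment from the stopping position to this point lies in $W$, has length at most $C\varepsilon$, and has slope at most $\varepsilon$ in modulus. Turn to this slope, drive forward or backward along the segment, turn to $\theta=0$, and drive to the origin, each in unit time. This costs at most $C\varepsilon^d$, which proves (19).

The rest follows the tail argument of Tuna et al. (2006) and Grüne and Rantzer (2008), extended to sublevel sets as in Boccia et al. (2014). By Lemma 1(b), $V_\infty\le M$ on $K$ for some $M>0$. Let $V_T(x)\le M$, and let $J_i$ be the cost of an optimal trajectory on $[i\delta,(i+1)\delta]$. With $\Gamma=\max\{2,\gamma,M/\bar J\}$, we have
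$$
\sum_{l\ge i}J_l\le\Gamma J_i .
$$
This follows from (19) if $J_i\le\bar J$, and from $V_T(x)\le M$ otherwise. The tails therefore decay geometrically, and
$$
J_{N-1}\le(1-1/\Gamma)^{N-1}V_T(x)\le\Gamma(1-1/\Gamma)^{N-1}J_0 .
$$
For large $N$, (19) applies to the last interval and gives
$$
V_T(x(\delta))\le V_T(x)-J_0+\gamma J_{N-1}\le V_T(x)-\nu J_0\le(1-\nu/\Gamma)V_T(x).
$$
This yields recursive feasibility, and summation yields the cost bound. Exponential convergence follows from (20), and Lyapunov stability from Lemma 1. ∎

## 7. Conclusion

For the dynamic robot in a convex polygon and costs of degree $d\ge1$, long-horizon MPC converges exponentially and is nearly optimal exactly when the parking axis meets the workspace in more than the target. In a transversal corner, a stabilizing horizon exists exactly for $d\ge2$, and for long horizons the lateral error obeys the algebraic law (15). The closed-loop cost can then be infinite, even if the viability kernel is imposed as a constraint.

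For $d=2$, horizons $T<1$ fail and long horizons succeed, but we have not determined the exact set of stabilizing horizons. It also remains open whether the same rates hold for piecewise constant inputs.

## References

Balogh, Z.M. and Monti, R. (2004). Accessible domains in the Heisenberg group. *Proc. Amer. Math. Soc.*, 132(1), 97–106.

Boccia, A., Grüne, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 72, 14–21.

Coron, J.-M., Grüne, L., and Worthmann, K. (2020). Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.*, 58(5), 2979–2996.

Esterhuizen, W., Worthmann, K., and Streif, S. (2021). Recursive feasibility of continuous-time model predictive control without stabilising constraints. *IEEE Control Systems Letters*, 5(1), 265–270.

Grüne, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53(9), 2100–2111.

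Krendelsberger, E.F.P., Krauspenhaar, J., Bold, L., Rosenfelder, M., Eberhard, P., Ebel, H., and Worthmann, K. (2026). Model predictive control: Systematic design tailored to nonholonomic systems. arXiv:2610.29728.

Laumond, J.-P., Jacobs, P.E., Taïx, M., and Murray, R.M. (1994). A motion planner for nonholonomic mobile robots. *IEEE Trans. Robotics and Automation*, 10(5), 577–593.

Lorenzen, M., Alamo, T., Mammarella, M., and Dabbene, F. (2025). MPC-based motion planning for non-holonomic systems in non-convex domains. arXiv:2510.18402.

Müller, M.A. and Worthmann, K. (2017). Quadratic costs do not always work in MPC. *Automatica*, 82, 269–277.

Rosenfelder, M., Ebel, H., Krauspenhaar, J., and Eberhard, P. (2023). Model predictive control of non-holonomic systems: Beyond differential-drive vehicles. *Automatica*, 152. arXiv:2205.11400.

Rußwurm, F., Esterhuizen, W., Worthmann, K., and Streif, S. (2021). On MPC without terminal conditions for dynamic non-holonomic robots. *IFAC-PapersOnLine*, 54(6).

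Tuna, S.E., Messina, M.J., and Teel, A.R. (2006). Shorter horizons for model predictive control. In *Proc. American Control Conference*.

Worthmann, K., Mehrez, M.W., Zanon, M., Mann, G.K.I., Gosine, R.G., and Diehl, M. (2016). Model predictive control of nonholonomic mobile robots without stabilizing constraints and costs. *IEEE Trans. Control Systems Technology*, 24(4), 1394–1406.
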